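# The Computational Price of Fairness in Submodular Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair Submodular Cover (FSC) asks for a smallest set that reaches a submodular threshold $\tau$ while representing $N$ groups in prescribed proportions. Chen, Xing, Zhou and Crawford reach value $(1-O(\varepsilon))\tau$ with a size ratio of about $\ln\frac1\varepsilon$, which suggests that fairness makes cover no harder. We show that it does, and we determine by how much. For equal proportions and an optimum of size $k$, algorithms with subquadratically many value queries must exceed the ratio of the unconstrained greedy algorithm by an additive term of order $(N-1)\ln\big(1+\frac{\ln(1/\varepsilon)}{kN}\big)$, up to rounding. This is tight, and its worst case is $\Theta(\sqrt{\ln(1/\varepsilon)})$. We also prove a separation at every polynomial query budget. With $o(n^{d+1})$ queries, the optimal ratio for monotone submodular maximization over a partition matroid of rank $k$ is $1-\frac1e+\frac{d-1}{ek}+o(\frac1k)$. The classical answer for a cardinality constraint has $d-\frac12$ in place of $d-1$.

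## 1 Introduction

Automated systems increasingly decide which documents, images or people enter a summary or a shortlist. It is common to require that such a selection represent each protected group in a prescribed proportion. This requirement can enlarge the smallest adequate selection. It can also make good selections harder to find. This paper measures the second effect.

We consider a function $f:2^U\to\mathbb R_{\ge0}$, with $|U|=n$ and $f(\emptyset)=0$, accessed through value queries. It is monotone and submodular: the gain $f(S\cup\{u\})-f(S)$ is nonnegative and nonincreasing in $S$.

**Fair submodular cover problem (FSC).** In the problem introduced by Chen, Xing, Zhou and Crawford [5], $U$ is partitioned into groups $U_1,\dots,U_N$. A set $S$ is *fair* if
$$p_c|S|\le |S\cap U_c|\le q_c|S|\qquad\text{for all }c\in[N].$$
The optimum $OPT$ is a smallest fair set of value at least $\tau$. The continuous algorithm of [5] reaches $(1-O(\varepsilon))\tau$ with size ratio about $\ln\frac1\varepsilon+1$. Its authors conclude that this is as strong as the greedy guarantee without fairness.

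As a bound depending only on $\varepsilon$, the term $\ln\frac1\varepsilon$ is optimal even for one group [6]. That hardness says nothing about fairness. Moreover, greedy guarantees more. If $|OPT|=k$, then $\beta k$ greedy steps leave at most a $(1-1/k)^{\beta k}$ fraction of $\tau$ uncovered. Up to rounding, its size ratio is therefore
$$\frac{\ln(1/\varepsilon)}{\lambda_k},\qquad \lambda_k=-k\ln\Big(1-\frac1k\Big)=1+\frac1{2k}+O(k^{-2}).$$
We ask how much of this saving a fair algorithm can keep.

**Our contributions.** All lower bounds are unconditional and apply to randomized algorithms that may query any set.

- **(i)** For $N\ge2$ equally represented groups, the smallest uncovered fraction attainable with $o(n^2)$ queries and $\beta k$ elements is
$$\Big(1-\frac1k\Big)^{\beta k}\Big(1+\Theta\Big(\frac{\beta}{kN}\Big)\Big)^{(N-1)/2},$$
with absolute constants. So even with two groups, matching greedy takes quadratically many queries, while greedy itself uses linearly many.
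- **(ii)** For fixed $\beta$ and $d$, with $k$ groups and $o(n^{d+1})$ queries, the smallest uncovered fraction is $e^{-\beta}\big(1-\frac{(d-1)\beta}{k}+o(\frac1k)\big)$. For $d=1$, none of greedy's advantage of order $1/k$ survives, and continuous greedy is optimal to this order.
- **(iii)** The matching upper bounds include a simple discrete algorithm, `walk-greedy`. Together with continuous greedy, it gives size ratio $\ln(1/\varepsilon)/\lambda_k+O(\sqrt{\ln(1/\varepsilon)})$ for arbitrary proportions when the groups are large enough. This improves on [5] when $\ln\frac1\varepsilon\gg k^2$, and the additive term is optimal.

### 1.1 Related Work

The closest work is that of Nemhauser and Wolsey [10]. They proved that, under a cardinality constraint, guessing $d-1$ elements and continuing greedily is optimal among algorithms with $O(n^d)$ queries. We use their idea of planting an optimum that stays invisible until a query contains more than $d$ of its elements. Their hard functions treat all other elements alike. Ours depend on how those elements are spread over the groups. We know of no earlier bound showing that their trade-off is unattainable for partition matroids.

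For matroids, continuous greedy attains $1-1/e$ [3, 1]. Partial enumeration is used in [3, 7] to remove its lower-order losses and those of local search. Feldman and Kuhnle [6] give bicriteria ratios $\lceil\ln\frac1\varepsilon\rceil$ with a continuous algorithm and $\lceil\log_2\frac1\varepsilon\rceil$ with a discrete one. Chen, Chen and Crawford [4] obtain a similar discrete ratio for FSC. Choosing at random where to take the next greedy step appears in [2, 8].

Under a cardinality constraint, constant-factor approximation needs $\tilde\Omega(n)$ queries [11]. Jiang et al. [9] perturb the function $1-e^{-|S|/k}$ to show that deterministic algorithms need $\Omega(n^{4/3})$ queries to attain exactly $1-1/e$. Neither result distinguishes between types of constraint.

### 1.2 Preliminaries

Let $k=Nm\ge2$ and $\theta=1-1/k$. An *$(N,k)$-instance* has $N$ groups of size $n/N$, proportions $p_c=q_c=1/N$, and $|OPT|\le k$. It therefore has a set $O$ with $f(O)\ge\tau$ and exactly $m$ elements in each group. The *deficit* of $S$ is $r(S)=\max\{0,1-f(S)/\tau\}$. Since $\min\{f,\tau\}$ is submodular,
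$$\sum_{o\in O\setminus S}\big(r(S)-r(S\cup\{o\})\big)\ge r(S).\tag{1}$$

**Definition 1.** For integers $\beta,d\ge1$, let $\varepsilon_d(N,k,\beta)$ be the infimum of the worst-case expected deficit on $(N,k)$-instances. The infimum is over randomized algorithms that make $o(n^{d+1})$ queries and return a fair set of size at most $\beta k$. Here $n\to\infty$, and the query bound may depend arbitrarily on the other parameters.

A set extends to such an output exactly when it has at most $\beta m$ elements per group. In the language of [5], it must be independent in the $\beta$-extension of the fairness matroid. Our bounds thus apply to their maximization problem as well. The case $\beta=1$ is ordinary maximization over a partition matroid.

**Fact 1** ([1]). For a monotone submodular function and a matroid of rank $k$, $O(nk\delta^{-4}\log^2(n/\delta))$ value queries suffice to find an independent set whose expected value is at least $1-1/e-\delta$ times the maximum.

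We write $|s|$ for the sum of the coordinates of $s$, $\mathbf 1$ for the all-ones vector, and $\Delta_i g(s)=g(s+e_i)-g(s)$. The vector $X_t$ counts the outcomes of $t$ independent uniform draws from $[N]$. The letter $C$ denotes an absolute constant that may change between occurrences.

## 2 Converting Templates into Hard Instances

In this section, we reduce query lower bounds to constructing a function of two count vectors. The vector $a$ counts the chosen elements of a hidden optimum in each group. The vector $s$ counts the other chosen elements, which we call *decoys*.

**Definition 2.** Let $K\ge\beta k+d$. A *$d$-template* is a function $\rho(s,a)$, defined for $s\in\mathbb Z_{\ge0}^N$ with $|s|\le K$ and $a\in\{0,\dots,m\}^N$, such that $\rho(0,0)>0$ and:

- **(T1)** $\Delta_i\rho\le0$ and $\Delta_i\Delta_j\rho\ge0$ wherever defined, for any two of the $2N$ coordinates, including $i=j$;
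- **(T2)** $\rho(s,a)=\rho(s+a,0)$ whenever $|a|\le d$ and $|s|+|a|\le K$;
- **(T3)** $\rho(s,m\mathbf 1)=0$.

**Theorem 1.** *If $\rho$ is a $d$-template and $\zeta=\max_{|s|=K-d}\rho(s,0)$, then*
$$\varepsilon_d(N,k,\beta)\ge\frac{\rho(\beta m\mathbf 1,0)-\zeta}{\rho(0,0)}.$$

The proof is in Appendix A. There we also recover the baseline without fairness, which is essentially due to [10]. For fixed $\beta$ and $d$,
$$\varepsilon_1(1,k,\beta)=\theta^{\beta k},\qquad \varepsilon_d(1,k,\beta)=e^{-\beta}\Big(1-\frac{(d-\frac12)\beta}{k}+O(k^{-2})\Big).\tag{2}$$

**Example.** Let $N=k=2$. Let $g$ be symmetric, with
$$g(0,0)=10,\quad g(1,0)=5,\quad g(1,1)=3,\quad g(2,0)=2,\quad g(2,1)=1,$$
and zero elsewhere. Set $\rho(s,\mathbf 1)=0$, and $\rho(s,a)=g(s+a)$ for $a\ne\mathbf 1$. The function $g$ is nonincreasing, has nonnegative second differences, and satisfies $g(s)\ge g(s+e_1)+g(s+e_2)$. So $\rho$ is a $1$-template with $K=5$ and $\zeta=0$. No subquadratic algorithm can guarantee more than $0.7\tau$ with a fair pair, whereas two greedy steps guarantee $0.75\tau$.

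## 3 Bicriteria Lower Bounds for FSC

We now state the two main results. Both are proved in Appendix B.

### 3.1 Subquadratic Algorithms

By (1), taking the best element of a uniformly random group shrinks the expected deficit by the greedy factor $\theta$. The group counts then follow the random walk $X_t$, while a fair set must end on the diagonal. Our templates multiply $\theta^{|s|}$ by a harmonic function of this walk that is large on the diagonal. Harmonicity keeps the optimum hidden. Submodularity allows the function to vary on scale $k$, and the walk spreads to scale $\sqrt{\beta m}$ in $N-1$ dimensions.

**Theorem 2.** *For all $N\ge2$, all multiples $k$ of $N$, and all $\beta\ge1$,*
$$\varepsilon_1(N,k,\beta)\ge\theta^{\beta k}\Big(1+\frac{\beta}{CkN}\Big)^{(N-1)/2}.$$

### 3.2 Algorithms with Polynomially Many Queries

When the optimum has one element per group, we find the exact loss of order $1/k$ for every $d$. The template almost removes the overlap between two decoys of the same group while their count is small. This perturbation has to be switched off at larger counts, and doing so at a single scale would break submodularity. We therefore spread the switch over many scales.

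**Theorem 3.** *For fixed $\beta,d\ge1$ and $k\to\infty$,*
$$\varepsilon_d(k,k,\beta)\ge e^{-\beta}\Big(1-\frac{(d-1)\beta}{k}-o\Big(\frac1k\Big)\Big).$$

## 4 Matching Bicriteria Algorithms for FSC

In this section, we show that both lower bounds are tight. The algorithm for large $\beta$ conditions the walk on respecting the quotas before it makes any query.

> **Algorithm 1:** `walk-greedy`
>
> 1. Set $T=(\beta-N)k$ and $S=\emptyset$.
> 2. Draw $(c_1,\dots,c_T)$ uniformly among the sequences in $[N]^T$ that use each group at most $\beta m$ times.
> 3. For $t=1,\dots,T$, add to $S$ an element of $U_{c_t}$ of largest gain.
> 4. Pad $S$ to $\beta m$ elements per group and return it.

**Theorem 4.**

*(a) For $d\le k$, we have $\varepsilon_d(N,k,\beta)\le e^{-\beta}\big(1-\frac{d-1}k\big)^\beta$, using $\tilde O(n^d)$ queries.*

*(b) For $N\ge2$, we have $\varepsilon_1(N,k,\beta)\le\theta^{\beta k}\big(1+\frac{C\beta}{kN}\big)^{(N-1)/2}$. If $\beta\ge2kN$, then `walk-greedy` attains this bound with $O(\beta mn)$ queries.*

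Part (a) matches Theorem 3, and part (b) matches Theorem 2. Since $\theta/e<\theta^k$, we also get $\varepsilon_2<\theta^{\beta k}<\varepsilon_1$ for every $N\ge2$. So $\tilde O(n^2)$ queries suffice to match greedy fairly, and $o(n^2)$ do not.

**Corollary 5.** *Let $\ell=\ln(1/\varepsilon)\ge1$.*

*(a) The least $\beta$ with $\varepsilon_1(N,k,\beta)<\varepsilon$ equals*
$$\frac1{\lambda_k}\Big[\ell+\frac{N-1}2\ln\Big(1+\Theta\Big(\frac{\ell}{kN}\Big)\Big)\Big]+O(1).$$
*Its excess over the greedy ratio $\ell/\lambda_k$ is $\frac{N-1}{2\lambda_k}\ln\ell+O_k(1)$ for fixed $k$, and $\Theta(\sqrt\ell)$ for $N=k=\lceil\sqrt\ell\rceil\to\infty$.*

*(b) For arbitrary proportions and $k=|OPT|\ge2$, there is $\beta=\ell/\lambda_k+O(\sqrt\ell)$ with the following property. If every group has at least $\beta k$ elements, then with probability at least $1/2$, $\tilde O_{N,k,\varepsilon}(n)$ queries find an exactly fair set of size at most $\beta k$ and value at least $(1-\varepsilon)\tau$.*

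The proofs are in Appendix C.

## A Appendix for Section 2

### A.1 Proof of Theorem 1

Assume that the numerator is positive. By (T1) and (T3), $\rho\ge0$. Let $\tilde\rho=\max\{\rho-\zeta,0\}$, extended by zero to $|s|>K$. By monotonicity, $\tilde\rho$ vanishes whenever $|s|\ge K-d$.

Composition with a nondecreasing convex function preserves (T1). Any first or second difference that leaves the original domain involves only zeros. If $|a|\le d$ and $|s|+|a|>K$, both sides of (T2) vanish. Hence $\tilde\rho$ satisfies (T1)–(T3) for all $s$.

Choose $O$ by taking $m$ uniformly random elements from each group. For $S\subseteq U$, let $s$ and $a$ be the count vectors of $S\setminus O$ and $S\cap O$. Define
$$\tau=\tilde\rho(0,0),\qquad f_O(S)=\tau-\tilde\rho(s,a),\qquad f_*(S)=\tau-\tilde\rho(s+a,0).$$
Then $f_O$ is monotone and submodular, $f_O(O)=\tau$, and $f_*$ does not depend on $O$. The two functions agree if $|S\cap O|\le d$ or $|S|\ge K+k$. So for each fixed $S$,
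$$\Pr[f_O(S)\ne f_*(S)]\le\big((K+k)k/n\big)^{d+1}.\tag{3}$$

Fix the algorithm's random bits, run it on $f_*$ up to its query budget, and count its output as one more query. By (3) and a union bound, with probability $1-o(1)$ all these sets have the same value under $f_O$. In that case the two runs coincide. The output has at most $\beta m$ elements per group, so its deficit is at least $\tilde\rho(\beta m\mathbf 1,0)/\tau$. Averaging and using $\tau\le\rho(0,0)$ proves the theorem. ∎

### A.2 Proof of Equation (2)

Let $d<k$ and $\xi=1-\frac1{k-d+1}$. Let $\varphi(a)=\xi^a$ for $a\le d$, and $\varphi(a)=\xi^{d-1}\frac{k-a}{k-d+1}$ for $a\ge d-1$. The two formulas agree where both apply, and $\varphi$ is convex and decreasing. Thus $\xi^s\varphi(a)$ is a $d$-template. Letting $K\to\infty$ gives the lower bound $\xi^{\beta k}$.

For the upper bound, run the algorithm of Appendix C.1 with greedy in place of Fact 1. This gives $\big((1-\frac{d-1}k)\xi^{k-d+1}\big)^\beta$. The two bounds coincide for $d=1$, and both have the expansion in (2). ∎

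## B Appendix for Section 3

### B.1 Proof of Theorem 2

Let $\nu=\delta/k$, where $\delta$ is a sufficiently small absolute constant. Call $G:\mathbb R^N\to(0,\infty)$ *slowly varying* if $G(s+\mathbf 1)=G(s)$ and, for $i=1,2,3$, all partial derivatives of $\ln G$ of order $i$ are $O(\nu^i)$. The implied constant is absolute and independent of $\delta$. Put $H(t)=\mathbb E\,G(X_t)$.

**Lemma 6.** *If $G$ is slowly varying, then for every integer $T\ge2$,*
$$\varepsilon_1(N,k,\beta)\ge\theta^{\beta k}\,\frac{H(T)-\theta^{T-2}\sup G}{H(T+\beta k)}.$$

*Proof.* Let $K=\beta k+T-1$. For $|s|\le K+1$ define
$$h(s)=\mathbb E\,G(s+X_{K+1-|s|}),\qquad g(s)=\theta^{|s|}h(s).$$
For $|s|\le K$ define
$$\rho(s,a)=-\sum_{c}(m-a_c)\Delta_cg(s).$$
Since $h(s)=\frac1N\sum_ch(s+e_c)$, we have $\rho(s,0)=k(1-\theta)g(s)=g(s)$. Hence $\rho(s,e_c)=g(s+e_c)$, which is (T2) for $d=1$. Condition (T3) is immediate.

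As $\rho$ is affine in $a$, (T1) follows once we show that $(-1)^i\Delta_{c_1}\cdots\Delta_{c_i}g\ge0$ for $i=1,2,3$. Let $\bar\Delta=\frac1N\sum_c\Delta_c$ and $A=I+\bar\Delta$, so that $h(s)=(A^{K+1-|s|}G)(s)$. Expanding the product gives
$$\Delta_{c_1}\cdots\Delta_{c_i}h(s)=\Big(A^{K+1-|s|-i}\prod_{l=1}^i(\Delta_{c_l}-\bar\Delta)\,G\Big)(s).$$
By slow variation, differences of $G$ of order $i$ are $O(\nu^i)G$ in absolute value, and $A^iG\ge G/2$. The operator $A$ preserves inequalities. So for small $\delta$, differences of $h$ of order $i$ are at most $h/(7k^i)$ in absolute value. Therefore
$$(-1)^i\Delta_{c_1}\cdots\Delta_{c_i}g=\theta^{|s|}\prod_{l=1}^i\Big(\frac1k-\theta\Delta_{c_l}\Big)h\ \ge\ \frac{g}{k^i}\Big(1-\frac{2^i-1}7\Big)\ \ge\ 0.$$

Finally, $\rho(0,0)=H(T+\beta k)$, $\rho(\beta m\mathbf 1,0)=\theta^{\beta k}H(T)$, and $\zeta\le\theta^{\beta k+T-2}\sup G$. Apply Theorem 1. ∎

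Write $x=\beta/(kN)$. We apply the lemma to two functions.

**First function.** Take
$$G(s)=\prod_{i=1}^{\lfloor N/2\rfloor}\Big(1+\tfrac12\cos\nu(s_{2i-1}-s_{2i})\Big).$$
Each variable occurs in at most one factor, so $G$ is slowly varying. Put $\kappa=2(1-\cos\nu)/N$, so that $\nu^2/2\le\kappa N\le\nu^2$. The product of the cosines indexed by a set $I$ is an eigenfunction of $A$ with eigenvalue $1-\kappa|I|\ge\frac12$. Hence
$$H(t)=\sum_I2^{-|I|}(1-\kappa|I|)^t,$$
which is nonincreasing and at least $1$.

For $t\le2/\kappa$, adding an index to $I$ multiplies its term by at least $\frac12(1-2\kappa)^t\ge\frac12e^{-8}$. If $I$ is drawn with probability proportional to its term, each index therefore lies in $I$ with at least constant probability. So $\mathbb E|I|\ge bN$ for a constant $b\in(0,1)$ independent of $\delta$, and
$$H(t+1)/H(t)=1-\kappa\,\mathbb E|I|\le e^{-b\kappa N}.$$
Choose $T=\lfloor1/\kappa\rfloor$ and apply this bound for $\min\{\beta k,T\}$ steps. We obtain
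$$H(T)/H(T+\beta k)\ge e^z,\qquad z=\tfrac b2\min\{\delta^2\beta/k,\ N\}\ \ge\ z_0:=\frac{b\delta^2}{2k}.$$
Also $T-2\ge Nk^2/(2\delta^2)$ and $\sup G\le e^N$. For small $\delta$, it follows that $\theta^{T-2}\sup G\le e^{-k/(2\delta^2)}\le z_0/4$. Lemma 6 now gives
$$\varepsilon_1/\theta^{\beta k}\ \ge\ (1-z_0/4)e^z\ \ge\ e^{z/2}\ \ge\ \exp(N\min\{x,1\}/C).\tag{4}$$

**Second function.** Take
$$G(s)=\prod_c\operatorname{sech}\nu(s_c-|s|/N).$$
The first three derivatives of $\ln\operatorname{sech}$ are bounded, and $\sum_c|\partial_i(s_c-|s|/N)|\le2$ for each $i$. So $G$ is slowly varying, with $\sup G=G(0)=1$.

Choose $T=4k$. Each step changes $\ln G$ by at most $2\nu$, so the numerator in Lemma 6 is at least $e^{-8\delta}-e^{-3}\ge\frac14$.

Let $t=T+\beta k$. The vector $X_t$ has the law of $N$ independent Poisson variables of mean $t/N$, conditioned on having sum $t$. Each point mass of these variables is at most $\sqrt{N/t}$, and the condition has probability at least $1/(e\sqrt t)$. Thus every point mass of $X_t$ is at most $e\sqrt N(N/t)^{(N-1)/2}$.

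Dropping the last factor of $G$ shows that $\sum_{|s|=t}G(s)\le(1+\pi/\nu)^{N-1}$. Since $N/(\nu^2t)\le1/(\delta^2x)$, we get $H(t)\le(C/x)^{(N-1)/2}$. Consequently,
$$\varepsilon_1/\theta^{\beta k}\ge(x/C)^{(N-1)/2}.\tag{5}$$

Take the same $C\ge1$ in (4) and (5). If $x\ge2C$, the right side of (5) is at least $(1+x/(2C))^{(N-1)/2}$. Otherwise $\min\{x,1\}\ge x/(2C)$, and the right side of (4) is at least $(1+x/C^2)^{N/2}$. ∎

### B.2 Proof of Theorem 3

Here $N=k$ and $m=1$. We identify $a$ with a set $J\subseteq[k]$, and write $j=|J|$ and $t=j/k$. Fix $\eta\le\frac14$ with $1/\eta$ an integer, and let $K=\lceil3k\ln k\rceil$. Asymptotic notation refers to $k\to\infty$. It may depend on $\beta,d,\eta$, but it is uniform in $s$ and $J$.

**Step 1: the perturbation.** We use scales $L\in\{\beta+1,\dots,L_1\}$ with weights $w_L=\omega/L$, where $\omega$ is determined by $\sum_Lw_L=1-2\eta$. The harmonic series diverges, so we can fix $L_1$ large enough that $\omega\le\eta^2/(2\beta+4)$. Put $M_L=L/\eta$.

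Fix a smooth $\gamma:[0,\infty)\to[0,\beta+1]$ with $\gamma(y)=y$ on $[0,\beta]$ and $0\le\gamma'\le1$. Let $\chi_L(i)=\min\{i,L\}$ and $\iota_L(i)=\Delta\chi_L(i)=\mathbb 1[i<L]$. Define
$$y_L=\frac1k\sum_c\chi_L(s_c),\qquad P_L(s)=\int_0^{y_L}\gamma\ -\ \frac1k\sum_c\sum_{i=0}^{s_c-1}\chi_L(i),$$
$$D_{L,c}(s)=\gamma(y_L)\iota_L(s_c)-\chi_L(s_c),\qquad Z_L(s,J)=\frac1k\sum_{c\in J}D_{L,c}(s).$$
Then $P_L=O(\ln k)$, $|D_{L,c}|\le L$, and $Z_L(s,[k])\le\gamma(y_L)-y_L\le0$. These bounds and Taylor's theorem give
$$Z_L(s,J)\le(1-t)L,\qquad \Delta_cP_L=D_{L,c}/k+O(k^{-2}).\tag{6}$$

**Step 2: the main term.** Let
$$\psi(t)=\eta+\sum_Lw_LL\big[M_L(M_L-1)t^{M_L-2}(1-t)+2M_Lt^{M_L-1}\big].$$
Direct integration gives
$$\int_0^1(1-t)\psi(t)\,dt=\frac\eta2+\sum_Lw_L\frac{4L}{M_L+1}\le\frac{9\eta}2.$$
Set $\sigma_j=\psi(j/k)k^{-3}+k^{-5/2}\mathbb 1[j\le d]$. For a parameter $\xi$, define $\varphi(j)=\xi^j$ for $j\le d$, and $\Delta^2\varphi(j)=\sigma_j$ for $d-1\le j\le k-2$. Then
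$$\varphi(k)=\xi^{d-1}\big(1-(k-d+1)(1-\xi)\big)+\sum_{j=d-1}^{k-2}(k-1-j)\sigma_j.$$
For large $k$, the last sum lies in $[0,5\eta/k]$. By the intermediate value theorem, we can choose $\xi$ with
$$\varphi(k)=0,\qquad 1\le(k-d+1)(1-\xi)\le1+6\eta/k.\tag{7}$$
Since $\sum_j\sigma_j=O(k^{-2})$, we have $\varphi(j)-\varphi(j+1)=(1+o(1))/k$ for every $j$. Hence $\varphi(j)=(1+o(1))(1-t)$.

**Step 3: the template.** Put $\rho_0(s,J)=\xi^{|s|}B(s,J)$, where
$$B(s,J)=\varphi(j)+\frac1k\sum_Lw_L\big[(1-t)P_L(s)+(1-t^{M_L})Z_L(s,J)\big].$$
Define $\rho(s,J)=\rho_0(s+\mathbf 1_J,\emptyset)$ if $j\le d$, and $\rho=\rho_0$ otherwise. Conditions (T2) and (T3) hold by construction.

For $j\le d$, (6) gives $P_L(s+\mathbf 1_J)=P_L(s)+Z_L(s,J)+O(k^{-2})$. In this range, also $\xi^j=1-t+O(k^{-2})$ and $Z_L=O(1/k)$. Therefore
$$|\rho-\rho_0|=\xi^{|s|}\,O(k^{-3}\ln k).\tag{8}$$

**Step 4: verifying (T1).** We check the differences of $\rho_0$, each divided by $\xi^{|s|}$ at its base point. For base points with $j\le d$, every inequality below has margin at least $k^{-5/2}$, so by (8) it also holds for $\rho$. For base points with $j>d$, the differences of $\rho$ and $\rho_0$ are equal.

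*Two decoys.* Write $B=\varphi(j)+(1-t)E/k$, where
$$E=\sum_Lw_L(P_L+g_LZ_L),\qquad g_L=1+t+\dots+t^{M_L-1}\le M_L.$$
Let $v_L=\frac1k\sum_{c\in J}\iota_L(s_c)\le1$. Apart from a sum of one-coordinate terms, $E$ is a smooth function of the bounded averages $y_L$ and $v_L$. Each average moves by at most $1/k$ per step. Thus $\Delta_cE=O(1/k)$, and $\Delta_c\Delta_{c'}E=O(k^{-2})$ for $c\ne c'$.

For $c=c'$, suppressing the index $L$, Taylor's theorem gives
$$\begin{aligned}k\Delta_c^2(P+gZ)={}&-\iota(s_c)+\big(\gamma(y)+g\gamma'(y)v\big)\Delta\iota(s_c)\\&+g\,\mathbb 1[c\in J]\big(\gamma(y)\Delta^2\iota(s_c)-\Delta\iota(s_c)\big)+O(1/k).\end{aligned}$$
Here $\Delta\iota(i)=-\mathbb 1[i=L-1]$ and $\Delta^2\iota(i)=\mathbb 1[i=L-1]-\mathbb 1[i=L-2]$. So the expression is at least
$$-1-(\beta+2)M_L\,\mathbb 1[s_c\in\{L-2,L-1\}]-O(1/k).$$
The indicator is nonzero for at most two scales, and $w_LM_L=\omega/\eta$. By the choice of $\omega$, it follows that $k\Delta_c^2E\ge-1+\eta-o(1)$.

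The normalized second difference of $\rho_0$ is therefore
$$\begin{aligned}&(1-\xi)^2B-\xi(1-\xi)(\Delta_cB+\Delta_{c'}B)+\xi^2\Delta_c\Delta_{c'}B\\&\qquad=\frac{1-t}{k^2}\big(1+k\Delta_c\Delta_{c'}E+o(1)\big)\ \ge\ \frac{(1-t)\eta}{2k^2}.\end{aligned}$$
The normalized first difference is $-(1-\xi)B+\xi\Delta_cB=-(1+o(1))(1-t)/k\le0$.

*One decoy and one hidden element.* For $c'\notin J$, let $R(s)=B(s,J)-B(s,J\cup\{c'\})$ and $t_+=t+1/k$. Then
$$R=\varphi(j)-\varphi(j+1)+\frac1{k^2}\sum_Lw_L\Big[P_L+k\big(t_+^{M_L}-t^{M_L}\big)Z_L-\big(1-t_+^{M_L}\big)D_{L,c'}\Big].$$
Thus $R=(1+o(1))/k$, which gives monotonicity in $J$.

Applying $\Delta_c$ to the bracket gives $O(1/k)$ if $c\ne c'$. If $c=c'$, it gives at most $1+(\beta+1)\mathbb 1[s_c=L-1]+O(1/k)$. Since $(\beta+1)w_L\le\omega\le\eta$, we get $k^2\Delta_cR\le1-\eta+o(1)$. The normalized mixed difference is therefore
$$(1-\xi)R-\xi\Delta_cR\ge\frac{\eta}{2k^2}.$$

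*Two hidden elements.* Add distinct $c,c'\notin J$ to $J$. The term $(1-t)P_L$ has second difference zero. With $M=M_L$, the second difference of $(1-t^M)Z_L$ is
$$-k^{-2}\big[M(M-1)t^{M-2}Z_L+Mt^{M-1}(D_{L,c}+D_{L,c'})\big]+O(k^{-3}).$$
By (6) and $|D_{L,c}|\le L$, the second difference of $B$ is at least
$$\Delta^2\varphi(j)-(\psi(t)-\eta)k^{-3}-O(k^{-4}).$$
By the definition of $\sigma_j$, this is positive for $j>d$ and at least $k^{-5/2}$ for $j\in\{d-1,d\}$. For $j<d-1$ it is $(1+o(1))k^{-2}$. This completes (T1).

**Step 5: the value.** We have $P_L(0)=0$ and $P_L(\beta\mathbf 1)=\frac{\beta^2}2-\binom\beta2=\frac\beta2$. Hence $\rho(0,\emptyset)=1$, and (7) gives
$$\rho(\beta\mathbf 1,\emptyset)=\xi^{\beta k}\Big(1+\frac{(1-2\eta)\beta}{2k}\Big)\ge e^{-\beta}\Big(1-\frac{(d-1+7\eta)\beta}k-O(k^{-2})\Big).$$
Finally, $\zeta=O(\xi^K)=O(k^{-3})$. Apply Theorem 1, and note that $\eta$ can be taken arbitrarily small. ∎

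## C Appendix for Section 4

### C.1 Proof of Theorem 4(a)

We repeat the standard partial enumeration for $\beta$ rounds. Given the current set $S$, consider every set $Y$ of $d-1$ elements with at most $m$ per group. Apply Fact 1 to the function $W\mapsto r(S\cup Y)-r(S\cup Y\cup W)$, with group capacities $m-|Y\cap U_c|$. Add the best resulting set $Y\cup W$ to $S$.

Repeated use of (1) gives some $Y\subseteq O$ of size $d-1$ with $r(S\cup Y)\le(1-\frac{d-1}k)r(S)$. For this $Y$, the set $O\setminus Y$ is feasible and removes the whole remaining deficit. Each round thus multiplies the expected deficit by at most $(1-\frac{d-1}k)(\frac1e+\delta)$. Pad the final set to $\beta m$ elements per group, and let $\delta\to0$. ∎

### C.2 Proof of Theorem 4(b)

Let $x=\beta/(kN)$. If $x\le2$, part (a) gives
$$\varepsilon_1\le e^{-\beta}\le\theta^{\beta k}e^{\beta/k}\le\theta^{\beta k}(1+Cx)^{(N-1)/2}.$$

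Now let $x\ge2$. If the groups in Algorithm 1 were drawn independently, (1) would bound the expected final deficit by $\theta^T$. Deficits are nonnegative, so the actual expectation is at most
$$\theta^T\big/\Pr[X_T\le\beta m\mathbf 1].$$

Put $\mu=T/N$. Then $k^2\le\mu\le\beta m=\mu+k$. Zero is a most frequent coordinate sum among the vectors $z\in\{-k,\dots,k\}^N$, so at least $(2k+1)^{N-1}/N$ of them have sum zero.

For each such $z$ we have $|z_c|\le\sqrt\mu$. By Stirling's formula, a Poisson variable of mean $\mu$ equals $\mu+z_c$ with probability at least $1/(C\sqrt\mu)$. The Poisson representation of $X_T$ then gives
$$\Pr[X_T=\mu\mathbf 1+z]\ge(C\sqrt\mu)^{-N}\sqrt T.$$
Summing over $z$ and using $k^2/\mu\ge1/x$ yields $\Pr[X_T\le\beta m\mathbf 1]\ge(Cx)^{-(N-1)/2}$. Since $\theta^T\le4^N\theta^{\beta k}$, the bound follows. Each group is scanned at most $\beta m$ times, which gives the query count. ∎

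### C.3 Proof of Corollary 5

(a) We have $e^{-\lambda_k\beta}\le\varepsilon_1\le e^{-\beta}$ and $1<\lambda_k\le\ln4$, so the least $\beta$ is $\Theta(\ell)$. Apply Theorem 2 at $\beta$ and Theorem 4(b) at $\beta-1$, and take logarithms. The cases $\beta=1$ and $N=1$ are immediate.

(b) Suppose first that the counts $o_c=|OPT\cap U_c|$ are known. Create $k$ slots, of which $o_c$ draw their elements from $U_c$. The proof of Theorem 4(b) applies with slots in place of groups, that is, with $N=k$ and $m=1$. It gives a set with at most $\beta o_c$ elements from $U_c$ and expected deficit at most
$$\theta^{\beta k}(1+C\beta/k^2)^{(k-1)/2}\le\exp\big(-\lambda_k\beta+\sqrt{C\beta}\big),$$
where we used $\ln(1+u)\le\sqrt u$. This is at most $\varepsilon/2$ for $\beta=\lceil\ell/\lambda_k+C'\sqrt\ell\rceil$, with $C'$ a large absolute constant. Padding to $\beta o_c$ elements per group reproduces the proportions of $OPT$, so the set is exactly fair. By Markov's inequality, its deficit is at most $\varepsilon$ with probability at least $1/2$.

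If the counts are unknown, try all fair count vectors of total at least $2$ in increasing order of total, and stop at the first success. Since $\beta$ is nondecreasing in $k$, stopping early can only reduce the size. ∎

## D Limitations

The separations concern lower-order terms of the size ratio, and our upper bounds show that no larger separation exists when the groups are large. The lower bounds use exactly equal proportions. By (3), they are informative once $n$ exceeds a fixed polynomial in $k$ and $\beta$. The constants in Theorems 2 and 4(b) do not match. Theorem 3 treats fixed $\beta$, so the unbounded additive gap of Corollary 5 is proved only for subquadratic algorithms.
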